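# A Uniform Central Limit Theorem and Diffusion Limits for the Canonical Zig-Zag Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zig-Zag process is a non-reversible sampling scheme designed to avoid random walk behaviour. In one dimension, Bierkens and Duncan computed its asymptotic variance, and showed that it becomes a Langevin diffusion when an excess switching rate tends to infinity. We show that in high dimension these are two aspects of one theorem, which needs no excess switching. For Gaussian targets and slowly varying perturbations of them, we prove a functional central limit theorem that is uniform in the dimension and the condition number. It states that the position obeys an overdamped Langevin equation whose friction matrix is half the asymptotic covariance of the Gaussian score. The precision matrix is assumed bounded above and, for canonical rates, pairwise non-degenerate. It follows that the Zig-Zag process for the lattice free field converges to the stochastic heat equation, and for discretised diffusion paths to a nonlinear stochastic PDE. We also determine its effective sample size for linear observables, up to constants, by comparison with the Gibbs sampler.

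## 1. Introduction

Most Markov chain Monte Carlo methods explore an ill-conditioned target by a random walk. Non-reversible samplers aim to replace this by directed motion, and the Zig-Zag process [6] is a principal example. For a density proportional to $e^{-U}$ on $\mathbb R^d$, its position $X(t)$ moves with velocity $\Theta(t)\in\{-1,1\}^d$, and $\Theta_i$ changes sign at rate $(\Theta_i\partial_iU(X))^++\gamma$. The process is *canonical* if the excess rate $\gamma$ vanishes.

For $d=1$, Bierkens and Duncan [5] proved a central limit theorem (CLT) with explicit variance, and a diffusion limit as $\gamma\to\infty$. They also observed that, for the mean of a Gaussian, one switch is worth $\pi/2$ independent samples. In higher dimension a CLT is known for a fixed target [9], and the relaxation time can be bounded when velocities are refreshed [2, 16].

Scaling limits are surveyed in [4]. They cover independent coordinates [7], and subsampling, where diffusive behaviour again comes from excess switches [1]. The closest work to ours is that of Bierkens, Kamatani and Roberts [8]. They obtain an Ornstein–Uhlenbeck limit for the canonical process when the target is Gaussian, the dimension is fixed and there are two widely separated scales. Targets in spatial statistics and path sampling have growing dimension, dependent coordinates and a continuum of scales. To our knowledge no scaling limit of the Zig-Zag process was known for them, with or without refreshment.

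In this paper we identify the large-time dynamics for such targets. For Gaussian $U$, let $2\Gamma$ be the asymptotic covariance matrix of the score $\nabla U$. We prove that
$$\Xi(t):=\Gamma\,(X(t)-X(0))+\int_0^t\nabla U(X(s))\,ds \tag{1}$$
is asymptotically a Brownian motion with covariance $2\Gamma$, *uniformly* in the dimension, the condition number and the direction of observation. Long after mixing, the first term is negligible and this is the usual CLT. On the time scale of mixing both terms matter, and the statement becomes the Langevin equation
$$\Gamma\,dX=-\nabla U(X)\,dt+\sqrt{2\Gamma}\,dW. \tag{2}$$
Slowly varying non-Gaussian terms in $U$ change the drift but not $\Gamma$. Thus the slow modes of the canonical process are diffusive and reversible, and the CLT determines their speed.

Expressing friction through force correlations goes back to Kirkwood [13]. Our proof uses a fluctuation–dissipation equation obtained by duality, as in the non-gradient method [19, 15, 10], and a grading of the generator by polynomial degree, as in [12, 14]. Two difficulties require new arguments. The canonical switching mechanism degenerates on the hyperplanes $\{\partial_iU=0\}$, which we treat by a Korn-type inequality. There is also no gap between slow and fast modes, so the threshold between them has to be chosen adaptively. The results concern the stationary process and give no rate of convergence.

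Section 2 describes the process and our assumptions. Section 3 states the uniform CLT, Section 4 the diffusion limits, and Section 5 the consequences for effective sample size. The longer proofs are in Appendix A.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, and $\Rightarrow$ for weak convergence. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, with $\mu$ defined below. Norms of arrays of functions are $\ell^2$ sums. Positive constants $c,C$ depend only on the number $B$ in Assumption 2.1, unless stated otherwise.

## 2. The Zig-Zag process

Let
$$U(x)=\tfrac12\,x\cdot Hx+\Phi(x),\qquad \lambda_i(x,\theta)=(\theta_i\partial_iU(x))^++\gamma,$$
where $H$ is symmetric positive definite and $\Phi\in C_b^2(\mathbb R^d)$. Let $\mu$ be the product of $\mathcal N(0,H^{-1})$ and the uniform law on $\{-1,1\}^d$. The Zig-Zag process $Z=(X,\Theta)$ with rates $\lambda_i$ has invariant law $\mu^\Phi\propto e^{-\Phi}\mu$, and we always start it from this law.

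The right-continuous version of $(X(T-t),-\Theta(T-t))_{t\le T}$ has the same law as $Z$; compare [3]. Indeed $\sum_i\{\lambda_i(x,\theta)-\lambda_i(x,-\theta)\}=\theta\cdot\nabla U(x)$, so reversal preserves the joint density of the initial position and the switching times.

**Assumption 2.1.** For some $B\ge1$ we have $H\le BI$, and either

- (i) $\gamma=0$ and $H_{ii}\ge B^{-1}+\max_{j\ne i}|H_{ij}|$ for all $i$, or
- (ii) $B^{-1}\le\gamma\le B$.

No lower bound on the spectrum of $H$ is imposed. If coordinates are scaled so that $H_{ii}=1$, then (i) says that partial correlations stay away from $\pm1$. This excludes the two-dimensional ridges of [8], whose diffusion coefficient diverges as the ridge approaches a diagonal.

**Assumption 2.2.** The triples $(d_n,H_n,\gamma_n)$ satisfy Assumption 2.1 with a common $B$. Furthermore $T_n\to\infty$ and
$$\sup|\Phi_n|\le B,\qquad T_n\sup|\nabla\Phi_n|^2\le B,\qquad T_n\sup|\nabla^2\Phi_n|^2\to0 .$$

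We now decompose the generator. Put $y=Hx$ and $\partial_i^*=y_i-\partial_i$, so that $[\partial_i,\partial_j^*]=H_{ij}$. Expand functions as $f=\sum_I f_I(x)\theta_I$, where $\theta_I=\prod_{i\in I}\theta_i$, and call $|I|$ the *level*. Let
$$a_if=\sum_{I\ni i}f_I\theta_{I\setminus\{i\}},\qquad w_i=|y_i|+2\gamma,\qquad w_I=\sum_{i\in I}w_i .$$
A switch of $\theta_i$ changes $f$ by $-2\theta_ia_if$. For $\Phi=0$ the generator and its adjoint are therefore $L=A-S$ and $L^*=-A-S$, where
$$A=\theta\cdot\nabla-\sum_iy_ia_i=\sum_i(a_i^*\partial_i-a_i\partial_i^*),\qquad (Sf)_I=w_If_I .$$
Write $\mathcal E(f,g)=\sum_i\mu(w_i\,a_if\,a_ig)$ for the form of $S$, and $\mathcal E(f)=\mathcal E(f,f)$.

Let $(h_p,o_p)$ be the eigenpairs of $H$, so that $z_p=\sqrt{h_p}\,o_p\cdot x$ are independent standard normal variables. Let $N_x$ multiply Hermite polynomials in $z$ by their degree, let $N_\theta$ multiply by the level, and let $K=N_x+N_\theta$ be the total *degree*. The operator $A$ is antisymmetric and **commutes with $K$**.

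Set $\|f\|_m=\|(1+K)^{m/2}f\|$, and let $f^\perp$ be the part of $f$ of degree at least two. Let $P_\Lambda$ integrate out the variables $z_p$ with $h_p\le\Lambda$. It commutes with $N_x$ and $N_\theta$. We call $f$ *$\Lambda$-fast* if $P_\Lambda f=f$.

## 3. A uniform Central Limit Theorem

### 3.1 The friction matrix

Let $\Gamma^0$ be diagonal with entries $\mu(w_i)=\sqrt{2H_{ii}/\pi}+2\gamma$, and let $\sigma_i^2=\sum_{j\ne i}H_{ij}^2$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $\Phi=0$. Then*
$$\Gamma:=\lim_{t\to\infty}\frac1{2t}\operatorname{Cov}\Big(\int_0^t\nabla U(X(s))\,ds\Big)$$
*exists, and $\max(c,2\gamma)\,I\le\Gamma\le\Gamma^0$. In case (i), also $\|\Gamma-\Gamma^0\|_{\rm op}\le C\max_i\sigma_i$.*

For $d=1$ the variance formula of [5] gives $\Gamma=\Gamma^0$. When $\Phi\ne0$, we still let $\Gamma$ denote the matrix associated with $(H,\gamma)$.

### 3.2 The main result

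**Theorem 3.2 (Uniform functional CLT).** *Suppose Assumption 2.2 holds, and define $\Xi_n$ by (1). Let $v_n^1,\dots,v_n^p\in\mathbb R^{d_n}$ have bounded norms, with $v_n^a\cdot\Gamma_nv_n^b\to\Sigma_{ab}$. Then*
$$\big(T_n^{-1/2}\,v_n^a\cdot\Xi_n(T_nt)\big)_{a\le p}\Rightarrow(2\Sigma)^{1/2}W(t)\quad\text{in }C([0,1];\mathbb R^p),$$
*where $W$ is a standard Brownian motion. The same limit holds conditionally on any events in $\sigma(Z_n(0))$ whose probabilities are bounded away from zero. For all unit vectors $v_n$,*
$$\frac{\mathbb E(v_n\cdot\Xi_n(T_n))^2}{2T_n}-v_n\cdot\Gamma_nv_n\to0,\qquad \limsup_n\frac1{T_n}\mathbb E\sup_{t\le T_n}(v_n\cdot\Xi_n(t))^2\le C. \tag{3}$$

**Remark.** For Gaussian targets, no relation is required between $T_n$, $d_n$ and the spectrum of $H_n$.

**Remark.** After rescaling, a fixed potential with excess rate $\gamma/\epsilon$ becomes the potential $U(\epsilon x)$ with rate $\gamma$. Then $\Gamma\to2\gamma I$, and the choice $T=\epsilon^{-2}$ gives the limiting equation of [5] with constant $\gamma$.

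The CLT in [5] rests on a solution of the Poisson equation. Here the exact solution need not be bounded uniformly in $H$, and the following approximate solution takes its place.

**Proposition 3.3 (Fluctuation–dissipation equation).** *Suppose Assumption 2.1 holds. For each $\varepsilon\in(0,1]$ there are $C_\varepsilon,\Lambda>0$, depending only on $\varepsilon$ and $B$, such that for every unit vector $v$ there are functions $\phi=v\cdot\theta+\phi^\perp$ and $f$ with*
$$v\cdot y+\Gamma v\cdot\theta+L\phi=Sf, \tag{4}$$
$$\|\phi\|_4\le C_\varepsilon,\qquad\|\phi-P_\Lambda\phi\|_{3/2}\le\varepsilon,\qquad\mathcal E(f)\le\varepsilon^2 .$$
*If $\phi,\phi'$ correspond to $v,v'$, then $|\mathcal E(\phi,\phi')-v\cdot\Gamma v'|\le C\varepsilon$.*

These three results are proved in Appendices A.1–A.5.

## 4. Diffusion limits of the Zig-Zag process

### 4.1 Slow modes of a Gaussian target

The modes of (2) solve $Hv=\rho\,\Gamma v$. By Theorem 3.1, the rates $\rho$ are comparable to the eigenvalues of $H$.

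**Corollary 4.1.** *Suppose $\Phi_n=0$ and Assumption 2.1 holds with a common $B$. Let $H_nv_n=\rho_n\Gamma_nv_n$, with $v_n\cdot\Gamma_nv_n=1$ and $\rho_n\to0$. Then $\xi_n(t)=\sqrt{\rho_n}\,\Gamma_nv_n\cdot X_n(t/\rho_n)$ converges weakly to the stationary solution of $d\xi=-\xi\,dt+\sqrt2\,dW$.*

*Proof.* The variable $\xi_n(0)$ is standard normal, and
$$\xi_n(t)-\xi_n(0)+\int_0^t\xi_n(s)\,ds=\sqrt{\rho_n}\,v_n\cdot\Xi_n(t/\rho_n).$$
By Theorem 3.2 the right side converges to $\sqrt2W$, independently of $\xi_n(0)$. The solution depends continuously on these data. ∎

**Example (Equicorrelated target).** Let $H=I-(1-\delta)\mathbf 1\mathbf 1^\top/d$, with $d\ge3$ and $\gamma=0$. By symmetry $\mathbf 1$ is an eigenvector of $\Gamma$, and $\sigma_i^2\le1/d$. If $\delta\to0$ and $d\to\infty$ in any manner, then $\sqrt{\delta/d}\sum_iX_i(t/\delta)$ converges to the Ornstein–Uhlenbeck process with unit variance and rate $\sqrt{\pi/2}$.

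### 4.2 Lattice fields and diffusion paths

Fix $\nu\ge1$, $m>0$, $\gamma\ge0$ and $V\in C_b^2(\mathbb R)$, with $V=0$ if $\nu\ge2$. For odd $n\ge3$, index the coordinates by $(\mathbb Z/n\mathbb Z)^\nu$ and let
$$U_n(x)=\frac12\sum_{i\sim j}(x_i-x_j)^2+\frac{m^2}{2n^2}\sum_ix_i^2+\frac1n\sum_iV(x_i/\sqrt n),$$
where the first sum is over edges. This is a massive free field or, for $\nu=1$, a discretised periodic diffusion path. Let $u_n(t,\cdot)$ be the trigonometric polynomial on $\mathbb T^\nu$, with frequencies $|q|_\infty<n/2$, that satisfies $u_n(t,i/n)=n^{\nu/2-1}X_i(n^2t)$.

**Theorem 4.2.** *There is a constant $0<\kappa\le2\sqrt{\nu/\pi}+2\gamma$, depending only on $\nu$ and $\gamma$, such that $u_n\Rightarrow u$ in $C([0,1];\mathsf H^{-s}(\mathbb T^\nu))$ for every Sobolev index $s>1+\nu/2$. Here $u$ solves*
$$\kappa\,\partial_tu=\Delta u-m^2u-V'(u)+\sqrt{2\kappa}\,\dot W, \tag{5}$$
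*with space-time white noise $\dot W$ and initial law proportional to $e^{-\int V(u)}\,\mathcal N(0,(m^2-\Delta)^{-1})(du)$.*

The proof is in Appendix A.6. An infinite-dimensional diffusion limit for the random walk Metropolis algorithm was proved in [18], with a step size tending to zero. Here the sampler has no small parameter.

## 5. Effective Sample Size for the Zig-Zag process

Take $\Phi=0$ and $\gamma=0$. Coordinate $i$ switches at mean rate $s_i=\sqrt{H_{ii}/(2\pi)}$. Put $N_S=\sum_is_i$. Following [5], the number of switches per effective sample for an observable $g$ is $\tau_Z=N_S\sigma_g^2/\operatorname{Var}(g)$, where $\sigma_g^2$ is the asymptotic variance.

A switch concerns one coordinate, so the natural competitor is the random scan Gibbs sampler with selection probabilities $s_i/N_S$. Let $\tau_G$ be its integrated autocorrelation time for $g$.

**Corollary 5.1.** *Under Assumption 2.1(i), every non-zero linear observable satisfies*
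$$\max\big(c,\,1-C\max_i\sigma_i\big)\,\frac{\tau_G+1}{\pi}\ \le\ \tau_Z\ \le\ \frac{\tau_G+1}{\pi}.$$

*Proof.* Write $g=v\cdot y$, so that $\sigma_g^2=2v\cdot\Gamma v$. One Gibbs step has mean increment $-(\pi N_S\Gamma^0)^{-1}y$, so its Poisson equation is solved by $\pi N_S\,\Gamma^0v\cdot x$. Hence $(\tau_G+1)\operatorname{Var}(g)=2\pi N_S\,v\cdot\Gamma^0v$. Now apply Theorem 3.1. ∎

For $d=1$ the Gibbs sampler draws independent samples, and we recover the value $\tau_Z=2/\pi$ of [5]. That advantage thus persists in every dimension, but it remains a bounded factor however ill-conditioned the target is.

## Appendix A

### A.1 Preliminary estimates

The operator $\partial_i$ lowers $N_x$ by one, $\sum_i\|\partial_if\|^2\le B\|N_x^{1/2}f\|^2$, and $y_i=\partial_i+\partial_i^*$. Hence $w_i^2\le C(1+N_x)$ and $w_i\le C(1+N_x)^{1/2}$ as quadratic forms. With the product rule this gives, for $m=0,1$,
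$$\|w_if\|_m\le C\|f\|_{m+1},\qquad\|Lf\|_m\le C\|f\|_{m+3},\qquad\mathcal E(f)\le C\|f\|_{3/2}^2. \tag{6}$$
We also use hypercontractivity: a polynomial in $(x,\theta)$ of degree at most $k$ satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|$ for $p\ge2$.

Write $y=y'+y''$ with $y'=P_\Lambda y$. The vector $y''$ is centred, is independent of all $\Lambda$-fast functions, and has covariance at most $\Lambda I$. For $\Lambda$-fast $G_i$ and $\chi$ it follows that
$$\Big\|\sum_iy_i''G_i\Big\|^2\le\Lambda\sum_i\|G_i\|^2,\qquad(1-P_\Lambda)A\chi=-\sum_iy_i''a_i\chi. \tag{7}$$
Comparing $w_i$ with the $\Lambda$-fast weight $|y_i'|+2\gamma$ gives, for any $u$,
$$|\mathcal E(\chi,(1-P_\Lambda)u)|\le\sqrt\Lambda\,\|N_\theta^{1/2}\chi\|\,\|N_\theta^{1/2}u\|. \tag{8}$$

For a scale $r\in(0,1]$ and $m\in\{0,\dots,5\}$, put $|f|_{-m}=\|(1+r^2N_x)^{-m/2}f\|$. The following hold uniformly in $r$.

- **(N1)** The gradient $r\nabla$ and the divergence $(f_j)\mapsto r\sum_j\partial_j^*f_j$ are bounded from $|\cdot|_{-m}$ to $|\cdot|_{-m-1}$.
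- **(N2)** Multiplication by $\cos(y_i/r)$ is bounded for $|\cdot|_{-m}$. Indeed the dual norm is equivalent to $\sum_{l\le m}r^l\|\nabla_z^lf\|$, and Leibniz' rule applies.
- **(N3)** If $|I|\le2$, then $|w_If|_{-1}^2\le Cr^{-1}\mu(w_If^2)$. This is dual to $w_I\le Cr^{-1}(1+r^2N_x)$.

### A.2 Technical results towards the fluctuation–dissipation equation

Since $1/|y_i|$ is not integrable, the form $\mathcal E$ does not prevent the first level from concentrating on $\{y_i=0\}$. The next lemma supplies the missing control.

**Lemma A.1.** *Suppose Assumption 2.1(i) holds. For a square integrable vector field $\psi(x)$, put $e_0=\sum_j\partial_j^*\psi_j$ and $e_{ij}=\partial_i\psi_j+\partial_j\psi_i$ for $i\ne j$. There is $r_0=r_0(B)$ such that, for $r\le r_0$,*
$$|\psi|_{-5}\le C\Big\{r^{-1/2}\Big(\sum_i\mu(w_i\psi_i^2)\Big)^{1/2}+r|e_0|_{-4}+r|(e_{ij})|_{-4}\Big\}.$$

*Proof.* Let $\beta$ be the expression in braces. In the sense of distributions,
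$$\Big(\partial_i^*\partial_i-\sum_{j\ne i}\partial_j^*\partial_j\Big)\psi_i=\partial_ie_0-\sum_{j\ne i}\partial_j^*e_{ij}-(H\psi)_i,$$
$$2\partial_j\partial_k\psi_i=\partial_ke_{ij}+\partial_je_{ik}-\partial_ie_{jk}\qquad(i,j,k\text{ distinct}).$$
The second is the identity behind Korn's inequality. Multiply both by $\omega(y_i)$, where $\omega(t)=r^2(1-\cos(t/r))$. By (N1) and (N2), the right sides become arrays of $|\cdot|_{-5}$ norm at most $C(\beta+r^2|\psi|_{-5})$.

On the left we commute. If $D_1,D_2$ are among the $\partial_j,\partial_j^*$, then $c_a=[D_a,y_i]$ is the corresponding entry $\pm H_{ij}$, and
$$\omega D_1D_2\psi_i=D_1D_2(\omega\psi_i)-c_2D_1(\omega'\psi_i)-c_1D_2(\omega'\psi_i)-c_1c_2(1-\omega'')\psi_i+c_1c_2\psi_i .$$
The squares of $r^{-2}\omega$, $r^{-1}\omega'$ and $1-\omega''$ are at most $2|y_i|/r$, and the rows of $H$ have norm at most $B$. By (N1), all terms except the last contribute at most $C\beta$. Thus
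$$\sum_i\Big\{(H_{ii}^2-\sigma_i^2)^2+\sum_{j,k\ne i,\ j\ne k}H_{ij}^2H_{ik}^2\Big\}|\psi_i|_{-5}^2\le C\big(\beta^2+r^4|\psi|_{-5}^2\big).$$
Let $m_i=\max_{j\ne i}|H_{ij}|$. The inner sum is at least $(\sigma_i^2-m_i^2)^2$. Since $H_{ii}^2-m_i^2\ge B^{-2}$, the coefficient of $|\psi_i|_{-5}^2$ is at least $B^{-4}/2$. For small $r$ the last term can be absorbed. ∎

We may decrease $r_0$ below, and take $r_0\le1/B$. Let $J_r=e^{-r^2K}$.

**Lemma A.2.** *Suppose Assumption 2.1 holds and $r\le r_0$. Let $\|u\|_4<\infty$ and $(Au)^\perp=(Sf+g)^\perp$, with $Sf,g\in L^2(\mu)$. Put $\varrho^2=\mathcal E(u)+\mathcal E(f)+r^3\|(1+r^2K)^{-2}g\|^2$. Then*

- (a) $r\,|N_\theta^{1/2}u|_{-5}^2\le C\varrho^2$;
- (b) $\mathcal E(J_ru)\le C\varrho^2$;
- (c) $|\mathcal E(\chi,u-J_ru)|\le C\sqrt r\,\|\chi\|_3\,\varrho$ *for all $\chi$.*

*Proof.* (a) In case (ii) this follows from $w_i\ge2/B$. Consider case (i).

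For $t\in(0,1]$ let $O_t=e^{-t^2N_x}$, the Mehler kernel. Under this kernel $(y_i,y_j)$, $i\ne j$, is Gaussian with covariance at least $ct^2I$, so $O_t(1/(w_i+w_j))\le C/t$. Jensen's inequality over pairs in $I$ gives $O_t(1/w_I)\le C/(t|I|)$ for $|I|\ge2$. As $(O_tu_I)^2\le O_t(w_Iu_I^2)\,O_t(1/w_I)$, we obtain
$$|I|\,\|O_tu_I\|^2\le Ct^{-1}\mu(w_Iu_I^2).$$
Taking $t=2^{-j}r$ and summing over dyadic blocks of $N_x$ yields
$$|I|\,|u_I|_{-1}^2\le Cr^{-1}\mu(w_Iu_I^2),\qquad|I|\ge2. \tag{9}$$

For the first level put $\psi_i=u_{\{i\}}$. Levels zero and two of the hypothesis read
$$e_0=\mu(\psi)\cdot y-(g^\perp)_\emptyset,\qquad e_{ij}=\sum_{k\ne i,j}\partial_k^*u_{\{i,j,k\}}+(Sf+g)_{\{i,j\}} .$$
Lemma A.1, with (9), (N1) and (N3), gives $|\psi|_{-5}\le Cr^{-1/2}\varrho+Cr|\mu(\psi)|$. Since $|\mu(\psi)|\le|\psi|_{-5}$, part (a) follows for small $r$.

(b) We have $a_iJ_r=J'a_i$, where $J'=e^{-r^2(K+1)}$. Split $a_iu=p_i+q_i$ with $p_i=1_{\{w_i>r\}}a_iu$. In case (ii), $q_i=0$. Using (a) for the last inequality,
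$$\sum_i\|p_i\|^2\le\varrho^2/r,\qquad\sum_i\|w_iq_i\|^2\le r\varrho^2,\qquad\sum_i|q_i|_{-5}^2\le C\varrho^2/r .$$
The relation $y_iJ'=e^{r^2}J'y_i-(e^{2r^2}-1)\partial_iJ'$ now gives
$$\sum_i\|w_iJ'q_i\|^2\le Cr\varrho^2,\qquad\sum_i\|J'q_i\|^2\le C\varrho^2/r .$$
By Cauchy–Schwarz, $\sum_i\mu(w_i(J'q_i)^2)\le C\varrho^2$.

Mehler's formula also gives $O_r(1/(w_i+r))\le C/(w_i+r)$. Arguing as in (a),
$$\mu(w_i(J'p_i)^2)\le C\mu((w_i+r)p_i^2)\le C\mu(w_i(a_iu)^2).$$
Summing over $i$ proves (b).

(c) Write
$$\mathcal E(\chi,u-J_ru)=\sum_i\langle(1-J')(w_ia_i\chi),p_i\rangle+\sum_i\langle a_i\chi,\,w_iq_i-w_iJ'q_i\rangle .$$
Use $\|(1-J')G\|\le r\|G\|_1$, (6), and the bounds in (b). ∎

The next lemma is a quantitative uniqueness statement for $(L^*u)^\perp=0$. The idea is that the fast parts of $u$, smoothed at widely separated scales, are almost orthogonal.

**Lemma A.3.** *Suppose Assumption 2.1 holds. For $\varepsilon\in(0,1]$ there are $\delta,\Lambda_0>0$, depending only on $\varepsilon$ and $B$, with the following property. Let*
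$$\Omega=(1+K)^{3/4}(1-P_{\Lambda_0})+\delta(1+K)^2 .$$
*For every unit vector $v$ and every polynomial $u$ with $\mu(\theta u)=0$,*
$$\mathcal E(v\cdot\theta,u)^2\le C\varepsilon\,\big\{\mathcal E(u)+\|\Omega^{-1}(L^*u)^\perp\|^2\big\}.$$

*Proof.* We may assume that the expression in braces is at most one. Put $g=(L^*u)^\perp$, so that $(Au)^\perp=-(Su+g)^\perp$.

*Step 1: scales.* Let $\ell=\lceil1/\varepsilon\rceil$, $r_1=\min(r_0,\varepsilon^2)$ and $r_{j+1}=\varepsilon^2r_j^7$. We require $\delta\le r_\ell^{5/2}$. Then $r_j^{3/2}\Omega\le2(1+r_j^2K)^2$, so Lemma A.2 applies with $\varrho\le C$ at each $r_j$, $j\le\ell$.

Put $u_j=J_{r_j}u$ and $P=P_\Lambda$, where $\Lambda\ge\Lambda_0$ will be chosen. By (a), the part of $Pu_j$ of positive level has $\|\cdot\|_3$ norm at most $Cr_j^{-7/2}$. Hence (c) gives
$$|\mathcal E(v\cdot\theta,u-u_l)|\le C\varepsilon,\qquad|\mathcal E(Pu_j,u-u_l)|\le C\varepsilon\quad(j<l). \tag{10}$$

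*Step 2: $\mathcal E(Pu_j,u)$ is small.* Let $C_*$ denote constants depending only on $\varepsilon$ and $B$, and not on $\delta$, $\Lambda_0$ or $\Lambda$. Put $\tilde u=J_{r_j}^{1/2}u^\perp$. By (a), $\|N_\theta^{1/2}\tilde u\|\le C_*$. The first level of $A\tilde u=-J_{r_j}^{1/2}(Su+g)^\perp$ is
$$\partial_i\tilde u_\emptyset=\sum_{k\ne i}\partial_k^*\tilde u_{\{i,k\}}-\big(J_{r_j}^{1/2}(Su+g)^\perp\big)_{\{i\}} .$$
By (a), (N1) and (N3), it follows that $\|\nabla\tilde u_\emptyset\|\le C_*$.

Let $D=\sum_i\partial_i^*\partial_i$, so that $\|D^{1/2}\tilde u_\emptyset\|\le C_*$. On a Hermite polynomial with degrees $(k_p)$ in $(z_p)$, the operator $D$ acts by $\sum_pk_ph_p$. Centred $\Lambda$-fast functions of $x$ therefore have $D$-spectrum in $(\Lambda,\infty)$. In particular $\|Pu_j^\perp\|_4\le C_*\Lambda^{-1/2}$ for $\Lambda\le1$.

Because $\mu(\theta u)=0$, we have $\mathcal E(Pu_j,u)=\langle Pu_j^\perp,Su\rangle$. Now use the antisymmetry of $A$, its commutation with $K$, and (7):
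$$\mathcal E(Pu_j,u)=\langle AP\tilde u,\tilde u\rangle-\langle Pu_j^\perp,g\rangle=-\sum_i\langle y_i''a_iP\tilde u,\tilde u\rangle-\langle Pu_j^\perp,g\rangle. \tag{11}$$
The last term is at most $\|\Omega Pu_j^\perp\|\le C_*\delta\Lambda_0^{-1/2}$ in absolute value. By (7), pairing with the positive levels of $\tilde u$ contributes at most $C_*\sqrt\Lambda$ to the sum.

It remains to bound $\sum_i\langle y_i''G_i,\tilde u_\emptyset\rangle$, where the $G_i=P\tilde u_{\{i\}}$ are centred and $\Lambda$-fast. Multiplying a $\Lambda$-fast function by $y_i''$ can only raise its $D$-spectrum. Splitting $G$ at a spectral value $\Lambda'>\Lambda$ and using (7) gives the bound
$$\|D^{1/2}\tilde u_\emptyset\|\Big(\big\|1_{(\Lambda,\Lambda']}(D)(\tilde u_{\{i\}})_i\big\|+C_*\sqrt{\Lambda/\Lambda'}\Big).$$

Fix $\vartheta\in(0,1)$ and an integer $M$. The intervals $(\vartheta^k,\vartheta^{k-1}]$, $1\le k\le M$, are disjoint. For one of them the spectral projection above has norm at most $C_*M^{-1/2}$, simultaneously for all $j\le\ell$. Take this interval as $(\Lambda,\Lambda']$, and set $\Lambda_0=\vartheta^M$. Then
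$$|\mathcal E(Pu_j,u)|\le C_*\big(\sqrt\vartheta+M^{-1/2}+\delta\Lambda_0^{-1/2}\big).$$
Choose $\vartheta$ and $M$, and then $\delta$, so that this is at most $\varepsilon$. Only $\Lambda$ depends on $u$.

*Step 3: averaging.* We may take $\vartheta$ so small that (8) gives $|\mathcal E(\chi,u_l-Pu_l)|\le\varepsilon$ for $\chi=v\cdot\theta$ and for every $\chi=Pu_j$. With (b), this implies $\mathcal E(Pu_j)\le C$. With (10) and Step 2, it implies
$$|\mathcal E(Pu_j,Pu_l)|\le C\varepsilon\quad(j<l),\qquad|\mathcal E(v\cdot\theta,u-Pu_l)|\le C\varepsilon .$$
Hence $\bar u=\ell^{-1}\sum_jPu_j$ satisfies $\mathcal E(\bar u)\le C\varepsilon$. Therefore $|\mathcal E(v\cdot\theta,u)|\le|\mathcal E(v\cdot\theta,\bar u)|+C\varepsilon\le C\sqrt\varepsilon$. ∎

### A.3 Proof of Proposition 3.3 and of the bounds in Theorem 3.1

Here we construct a matrix $\Gamma$. It is identified with the limit in Theorem 3.1 at the end of Appendix A.5.

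*Duality.* Apply Lemma A.3 with $c\varepsilon^2$ in place of $\varepsilon$. By the Riesz representation theorem there are $F$ and $G=G^\perp$, with $\|F\|^2+\|G\|^2\le\varepsilon^2$, such that
$$\langle S(v\cdot\theta),u\rangle=\langle F,S^{1/2}u\rangle+\langle\Omega^{-1}G,L^*u\rangle$$
for all polynomials $u$ with $\mu(\theta u)=0$. Put $\phi=v\cdot\theta+\Omega^{-1}G$, and put $f=-S^{-1/2}F$ on positive levels. Polynomials are dense in $L^q(\mu)$ for $q<\infty$, and $L(v\cdot\theta)=-v\cdot y-S(v\cdot\theta)$. Hence, for some $b\in\mathbb R^d$,
$$v\cdot y+b\cdot\theta+L\phi=Sf. \tag{12}$$
The three bounds following (4) hold with $\Lambda=\Lambda_0$, by the definition of $\Omega$.

*The matrix $\Gamma$.* Pairing (12) with $v'\cdot\theta$ and with $\phi$ gives
$$v'\cdot b=\mathcal E(v'\cdot\theta,\phi+f),\qquad v\cdot b=\mathcal E(\phi,\phi+f). \tag{13}$$
Thus $\mathcal E(\phi+f)=\mathcal E(v\cdot\theta+f,\phi+f)$. Since $\mathcal E(v\cdot\theta)=v\cdot\Gamma^0v$, we obtain $\mathcal E(\phi)\le C$ and $v\cdot b\le v\cdot\Gamma^0v+C\varepsilon$.

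Let $Qf(x,\theta)=f(x,-\theta)$, and note that $QL$ is symmetric. Let $(v',b',\phi',f')$ be another solution, of accuracy $\varepsilon'$. Pair (12) with $Q\phi'$, and the primed equation with $Q\phi$. This gives
$$|v'\cdot b-v\cdot b'|\le C(\varepsilon+\varepsilon').$$
Consequently $b$ converges as $\varepsilon\to0$ to $\Gamma v$, for a symmetric matrix $\Gamma\le\Gamma^0$, and $|b-\Gamma v|\le C\varepsilon$.

*Replacing $b$ by $\Gamma v$.* Lemma A.2(a) at $r=r_0$ shows that every polynomial satisfies
$$|\mu(\theta u)|^2\le C\big\{\mathcal E(u)+\|(L^*u)^\perp\|_{-4}^2\big\}.$$
The same duality gives $(\Gamma v-b)\cdot\theta=L\phi_1+Sf_1$, with $\phi_1=\phi_1^\perp$ and $\|\phi_1\|_4^2+\mathcal E(f_1)\le C\varepsilon^2$. Replace $(\phi,f)$ by $(\phi-\phi_1,f+f_1)$ and rescale $\varepsilon$ to obtain (4).

Pairing (4) with $\phi'$ and symmetrising gives
$$2v\cdot\Gamma v'=2\mathcal E(\phi,\phi')+\mathcal E(\phi',f)+\mathcal E(\phi,f'),$$
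which proves the last assertion of the proposition.

*Lower bound.* Clearly $\mathcal E(\phi)\ge2\gamma$. Since $(A\phi)^\perp=(S(\phi+f))^\perp$, Lemma A.2(a) at $r=r_0$ also gives $1\le C(\mathcal E(\phi)+\varepsilon^2)$. Letting $\varepsilon\to0$ yields $\Gamma\ge\max(c,2\gamma)I$.

*Weak dependence.* Assume (i), and let $\psi$ be the first level of $\phi$. Lemma A.2(a) applies to $\phi$ at every $r\le r_0$, so dyadic summation gives $\|(1+N_x)^{-1/2}\psi\|\le C$. Put $k_i=(w_i-\mu(w_i))/H_{ii}$. By (13),
$$v\cdot(\Gamma-\Gamma^0)v=\sum_jv_jH_{jj}\langle k_j,\psi_j\rangle+O(\varepsilon).$$
Level zero of (4) is $\sum_j\partial_j^*(\psi_j-v_j)=0$. The field $(\sum_iH_{ij}v_ik_i)_j$ is a gradient with mean zero, so it is orthogonal to $\psi$. The sum above therefore equals $-\sum_j\langle R_j,\psi_j\rangle$, where $R_j=\sum_{i\ne j}H_{ij}v_ik_i$.

Now $\|(1+N_x)^{1/2}R\|^2=v\cdot(E\circ E')v$, where $\circ$ is the entrywise product, $E=(H-\operatorname{diag}H)^2$ and $E'_{il}=\langle k_i,(1+N_x)k_l\rangle$. Schur's inequality states that $\|E\circ E'\|_{\rm op}\le\max_iE_{ii}\,\|E'\|_{\rm op}$ for $E\ge0$. Here $E_{ii}=\sigma_i^2$.

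Expand the Lipschitz function $|\cdot|$ in Hermite polynomials. Up to a bounded diagonal scaling, this writes $E'$ as a summable combination of entrywise powers of the correlation matrix of $y$. By Schur's inequality again, $\|E'\|_{\rm op}\le C$. Hence $|v\cdot(\Gamma-\Gamma^0)v|\le C\max_i\sigma_i$. ∎

### A.4 Estimates for additive functionals

Suppose Assumption 2.2 holds, and drop the index $n$. Put $\alpha=1/T$, $\eta=\nabla\Phi$ and $\tau=\sqrt{B\alpha}\ge|\eta|$. Define $w_I^\Phi$ and $S^\Phi$ from $w_i^\Phi=|y_i+\eta_i|+2\gamma$. The generator is
$$L^\Phi=A-\sum_i\eta_ia_i-S^\Phi ,$$
and $d\mu^\Phi/d\mu$ lies between $e^{-2B}$ and $e^{2B}$.

For a function $F$, let $M^F$ be the compensated sum of the jumps of $F(Z)$ at switching times. Then
$$\langle M^F\rangle(t)=4\int_0^t\sum_i\lambda_i(a_iF)^2(Z(s))\,ds,\qquad\mathbb E\,M^F(t)^2=2t\,\mu^\Phi(FS^\Phi F).$$
Call $F$ *regular* if it is $C^1$ and $F,\nabla F$ have polynomial growth. In that case $M^F(t)=F(Z(t))-F(Z(0))-\int_0^tL^\Phi F(Z(s))\,ds$.

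For a sequence of functions $R=R_n$, define the seminorm $[R]$ by
$$[R]^2=\limsup_n\frac1T\,\mathbb E\sup_{t\le T}\Big(\int_0^tR(Z(s))\,ds\Big)^2 .$$

**Lemma A.4.**

- (a) $[R]^2\le C\limsup\langle R,(\alpha+S^\Phi)^{-1}R\rangle$. *In particular* $[R]\le C\limsup\sqrt T\|R\|$.
- (b) *If $F$ is regular or $\|F\|_3<\infty$, then $[L^\Phi F]\le C\limsup(\|F\|+\|L^\Phi F\|)$.*

*Proof.* (a) Let $F=(\alpha+S^\Phi)^{-1}R$. By Cauchy–Schwarz, $[\alpha F]^2\le C\limsup\alpha\|F\|^2$. For $S^\Phi F$ we use a forward–backward decomposition as in [17]. Let $\hat M$ be the martingale $M^{QF}$ of the reversed process of Section 2. The jump sums cancel, and at all continuity times
$$2\int_0^tS^\Phi F(Z(s))\,ds=M^F(t)+\hat M(T)-\hat M(T-t).$$
Doob's inequality gives $[S^\Phi F]^2\le C\limsup\langle F,S^\Phi F\rangle$.

(b) For regular $F$, apply the martingale decomposition at integer times, and use $\mu^\Phi(FS^\Phi F)=-\mu^\Phi(FL^\Phi F)$. Bound the maxima over $k\le T$ of $F(Z(k))^2$ and $(\int_k^{k+1}|L^\Phi F|)^2$ by the corresponding sums. For fixed $n$, the resulting inequality extends to $\|F\|_3<\infty$ by density. ∎

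**Lemma A.5.** *Fix $k$ and $\Lambda>0$.*

- (a) *Suppose $R_\emptyset=0$ and $R_I^2\le\sum_jG_{I,j}^2$, where the $G_{I,j}$ are polynomials of degree at most $k$ with $\sum_{I,j}\|G_{I,j}\|^2$ bounded in $n$. Then $[T^{-1/2}R]=0$.*
- (b) *Let $G_j$ be $\mu$-centred, $\Lambda$-fast polynomials of degree at most $k$, with $\sum_j\|G_j\|^2$ bounded. Let $b=(b_j(x))$ be $C^1$, with $\sup|b|$ bounded and $\sup|\nabla b|\to0$. Then $[T^{-1/2}\sum_jb_jG_j]=0$.*

*Proof.* (a) We have $\max_i\|\alpha/(\alpha+w_i^\Phi)\|\to0$, because $w_i^\Phi\ge w_i-\tau$. Apply Lemma A.4(a), Cauchy–Schwarz and hypercontractivity.

(b) Let $u_j=D^{-1}(G_j)_\emptyset$, so that $\|\nabla u_j\|^2\le\|G_j\|^2/\Lambda$. Put $F=\sum_jb_j\,\theta\cdot\nabla u_j$. Then
$$\sum_jb_jG_j=-L^\Phi F-S^\Phi F+\sum_jb_j\{G_j+A(\theta\cdot\nabla u_j)\}+\sum_j\{(\theta\cdot\nabla b_j)(\theta\cdot\nabla u_j)-b_j\,\eta\cdot\nabla u_j\}.$$
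The norms of $F$, $S^\Phi F$ and $L^\Phi F$ are bounded, so Lemma A.4 disposes of the first two terms. The third has no level zero and is covered by (a). The last tends to zero in $L^2(\mu)$. ∎

**Lemma A.6.** *If $\mathcal E(f)\le\varepsilon^2$ and $\|Sf\|_1$ is bounded in $n$, then $[Sf]\le C\varepsilon$.*

*Proof.* Put $R=Sf$. Where $w_I^\Phi>\tau|I|$ we have $w_I\le2w_I^\Phi$. These sets contribute at most $2\mathcal E(f)$ to $\sum_I\mu(R_I^2/(\alpha+w_I^\Phi))$. By Lemma A.4(a), it suffices to show that their complements contribute $o(1)$. In case (ii) the complements are eventually empty, so assume (i).

Let $|I|\ge2$. On the complement, Jensen's inequality bounds $1/w_I^\Phi$ by $C\tau^{1/4}$ times the average of $(w_i^\Phi+w_j^\Phi)^{-5/4}$ over pairs in $I$. Fix a pair and condition on all coordinates except $x_i,x_j$. Then $(y_i,y_j)$ is a centred, uniformly non-degenerate Gaussian vector, and its map to $(y_i+\eta_i,y_j+\eta_j)$ is $C^1$-close to the identity.

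Thus $(w_i^\Phi+w_j^\Phi)^{-5/4}$ is bounded outside a fixed disc, and bounded in $L^{3/2}$ inside it. By the Sobolev embedding into $L^6$ on the disc, these levels contribute at most $C\tau^{1/4}\|R\|_1^2$.

Let $I=\{i\}$, and condition on all coordinates except $x_i$. On almost every such line, $R_I$ is absolutely continuous and $R_I^2/|y_i|$ is integrable. Hence $R_I$ vanishes at $y_i=0$. On $\{w_i^\Phi\le\tau\}\subset\{|y_i|\le2\tau\}$ this gives
$$R_I^2\le C\tau\int_{|y_i|\le2\tau}(\partial_iR_I)^2\,dy_i .$$
Also $\int_{|y_i|\le2\tau}(\alpha+w_i^\Phi)^{-1}dy_i\le C\log T$. The first level therefore contributes at most $C\tau\log T\,\|R\|_1^2$, which tends to zero. ∎

### A.5 Proof of Theorem 3.2

*Martingale approximation.* Fix $\varepsilon$ and unit vectors $v=v_n$, and take $\phi,f,\Lambda$ from Proposition 3.3. Choose $k=k(\varepsilon,B)\ge1$ so that the truncation $\phi^k$ to degree at most $k$ satisfies $\|\phi-\phi^k\|_3\le\varepsilon$. Put $\zeta=P_\Lambda\phi^k$, so that $\|\phi-\zeta\|_{3/2}\le2\varepsilon$.

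The process $v\cdot\Xi$ is the time integral of $v\cdot\nabla U+\Gamma v\cdot\theta$. By (4),
$$\begin{aligned}v\cdot\nabla U+\Gamma v\cdot\theta+L^\Phi\phi^k={}&Sf-L^\Phi(\phi-\phi^k)+(L^\Phi-L)(\phi-\zeta)\\&-\sum_i\eta_i(a_i\zeta-v_i)-(S^\Phi-S)\zeta .\end{aligned}$$
The first two terms on the right have seminorm at most $C\varepsilon$, by (6) and Lemmas A.6 and A.4(b). So does the third, since its norm is at most $2\tau\|N_\theta^{1/2}(\phi-\zeta)\|$. The fourth has seminorm zero by Lemma A.5(b) with $b=\sqrt T\eta$, because $\mu(a_i\zeta)=v_i$. The fifth has seminorm zero by Lemma A.5(a).

By hypercontractivity and the inequalities of Hölder and Minkowski, the following are bounded in $n$, for $F=\phi^k$ and for $F=\zeta$:
$$\|F\|_{L^4},\qquad\|L^\Phi F\|_{L^4},\qquad\Big\|\sum_i\lambda_i(a_iF)^2\Big\|,\qquad\sum_i\mu\big(\lambda_i(a_iF)^4\big).$$
For $S^\Phi F$ one applies hypercontractivity first in $\theta$ alone. The Burkholder–Rosenthal inequality then bounds $\mathbb E\sup_{t\le1}F(Z(t))^4$. By stationarity,
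$$\mathbb E\sup_{t\le T}F(Z(t))^4=O(T),\qquad\mathbb E\sup_{t\le T}|M^F(t)-M^F(t-)|^4=O(T). \tag{14}$$
So $-\int_0^tL^\Phi\phi^k$ differs from $M^{\phi^k}(t)$ by negligible boundary terms. Applying Doob's inequality and (6) to $M^{\phi^k-\zeta}$, we conclude that
$$\limsup_n\frac1T\,\mathbb E\sup_{t\le T}|v\cdot\Xi(t)-M^\zeta(t)|^2\le C\varepsilon^2. \tag{15}$$

*Quadratic variation.* Let $G=4\sum_i\lambda_i(a_i\zeta)^2$. Then $\mu(G)-2\mathcal E(\zeta)\to0$. Let $\varepsilon'>0$ and $\Lambda'=\min(\Lambda,\varepsilon'^2)$. Approximate $t^+$ by a polynomial in $L^2(\mathcal N(0,1))$. After scaling, this gives polynomials $p_i$ in $\theta_iP_{\Lambda'}y_i$, of bounded degree, with $\|\lambda_i-p_i\|\le3\varepsilon'$ for all $i$ and large $n$.

The function $G'=4\sum_ip_i(a_i\zeta)^2$ is a $\Lambda'$-fast polynomial of bounded degree and norm. Moreover $\|G-G'\|_{L^1}\le C'_\varepsilon\varepsilon'$. Apply Lemma A.5(b) to $G'-\mu(G')$ with $b=1$, and let $\varepsilon'\to0$. This gives, for each $t\le1$,
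$$T^{-1}\langle M^\zeta\rangle(Tt)-2t\,\mathcal E(\zeta)\to0\quad\text{in }L^1. \tag{16}$$
Since $\mathcal E(\zeta)=v\cdot\Gamma v+O(\varepsilon)$, both assertions in (3) follow from (15) and (16).

*Conclusion.* Construct $\zeta^a$ for each $v^a$, by homogeneity. The proof of (16) also applies to $\zeta^a\pm\zeta^b$, and $\mathcal E(\zeta^a,\zeta^b)=v^a\cdot\Gamma v^b+O(\varepsilon)$.

We use the martingale functional CLT [11, Theorem 7.1.4]. Square integrable martingales starting at zero converge to Brownian motion if their predictable covariations are continuous and converge in probability to deterministic linear functions, and their largest jumps tend to zero in $L^2$.

By (14) and (16), every subsequence has a further subsequence along which $(T^{-1/2}M^{\zeta^a}(T\cdot))_a$ converges to a Brownian motion with covariance $2\Sigma+O(\varepsilon)$. Letting $\varepsilon\to0$ in (15) proves the convergence. Conditioning on events in $\sigma(Z(0))$ with probability bounded below preserves the martingale property, and multiplies the errors by a bounded factor. This proves the conditional statement.

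Finally take a constant sequence of targets with $\Phi=0$. Then $X(t)-X(0)$ is bounded in $L^2$, so (3) identifies $\Gamma$ with the limit in Theorem 3.1. ∎

### A.6 Proof of Theorem 4.2

In this section constants may depend on $\nu,m,\gamma$ and $V$. Assumption 2.2 holds with $T_n=n^2$, because $H_{ii}-\max_{j\ne i}|H_{ij}|\ge2\nu-1$, $|\nabla\Phi_n|^2\le Cn^{-2}$ and $|\nabla^2\Phi_n|^2\le Cn^{-3}$.

Let $(e_q)$ be the real Fourier basis of $L^2(\mathbb T^\nu)$, and put $v_q=n^{-\nu/2}(e_q(i/n))_i$. The matrices $H_n$ and $\Gamma_n$ are symmetric and translation invariant. Hence
$$H_nv_q=n^{-2}h_n(q)v_q,\qquad\Gamma_nv_q=\kappa_n(q)v_q .$$
Here $h_n(q)$ is comparable to $1+|q|^2$ and tends to $4\pi^2|q|^2+m^2$.

*Convergence of the friction.* Take $\Phi=0$, and let $c_n(j,s)=\mathbb E[\Theta_0(0)\Theta_j(s)]$. Then
$$s_n(t):=\mathbb E\big(v_q\cdot(X(t)-X(0))\big)^2=2\int_0^t(t-s)\sum_j\cos(2\pi q\cdot j/n)\,c_n(j,s)\,ds .$$
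The pair $(y,\Theta)$ is Markov, with $\dot y=H\Theta$. Construct it by thinning independent Poisson processes, one at each site. On $[0,t]$ the rate at site $i$ is at most $|y_i(0)|+Ct+\gamma$.

A discrepancy between two coupled copies can travel a distance $l$ only along a self-avoiding path carrying $l$ time-ordered candidate points. By Hölder's inequality and Gaussian moment bounds, the probability of such a path with one given endpoint is at most $(C_t\sqrt l)^l/l!$.

Coupling two copies that differ only in $\Theta_0(0)$ shows that $c_n(\cdot,s)$ has a summable majorant, uniformly in $n$ and $s\le t$. Freezing the velocities outside a large box changes $c_n(j,s)$ by an arbitrarily small amount, uniformly in $n$. The frozen process depends on $n$ only through $m^2/n^2$, and does so continuously. Therefore $s_n(t)$ has a limit $s_\infty(t)$, which does not depend on $q$ or $m$.

For fixed $t$ and $q$, we have $\int_0^tv_q\cdot y\,ds\to0$ in $L^2$. Since (3) holds along arbitrary sequences and $\kappa_n(q)\ge c$,
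$$\lim_{t\to\infty}\limsup_{n\to\infty}\Big|\frac{s_\infty(t)}{2t}-\frac1{\kappa_n(q)}\Big|=0 .$$
Thus $\kappa_n(q)\to\kappa$, where $\kappa^{-1}=\lim_{t\to\infty}s_\infty(t)/(2t)$. Theorem 3.1 gives the bounds on $\kappa$.

*Convergence of the field.* The coefficients $\hat u_q(t)=n^{-1}v_q\cdot X(n^2t)$ of $u_n$ satisfy
$$\kappa_n(q)\big(\hat u_q(t)-\hat u_q(0)\big)+\int_0^t\Big\{h_n(q)\hat u_q(s)+\frac1n\sum_ie_q(i/n)V'(u_n(s,i/n))\Big\}ds=\frac{v_q\cdot\Xi_n(n^2t)}n .$$
By Theorem 3.2 the right sides converge jointly to $\sqrt{2\kappa}\,W_q$. The $W_q$ are independent Brownian motions, independent of the initial field.

Stationarity gives $\mathbb E\hat u_q(t)^2\le C/(1+|q|^2)$. With the equation and (3), it follows that each $\hat u_q$ is tight and that $\mathbb E\sup_{t\le1}\hat u_q(t)^2\le C(1+|q|^2)$ for large $n$. Hence $u_n$ is tight in the stated space.

For $\nu=1$, discarding the frequencies $|q|>J$ changes $u_n(s)$ by at most $C/J$ in expected squared discrete $L^2$ norm. Since $V$ and $V'$ are Lipschitz, the initial density and the nonlinear term pass to the limit.

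Every limit point therefore solves (5) in the weak sense with the stated initial law, and for $\nu=1$ it lies in $L^2([0,1]\times\mathbb T)$. The noise is additive and $V'$ is Lipschitz, so Gronwall's inequality shows that such a solution is determined by its initial value and the noise. This identifies the limit. ∎
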